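\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{update}[theorem]{Update}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\gmin}{\gamma_{\min}}

\title{Improved Complexity Bounds for Trust-Region Methods\\ with Cauchy Decrease}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A new radius update strategy is analyzed for a trust region algorithm in which the trial step may be any feasible step that reduces the model as much as a Cauchy point. For this algorithm, Curtis, Lubberts, and Robinson proved that an $(\eps_g,\eps_H)$-second-order stationary point is reached in $\Ocal(\max\{\eps_g^{-2},\eps_H^{-3}\})$ iterations. With the same assumptions, step condition, and ratio test, the new strategy needs $\Ocal(\max\{\eps_g^{-1.892},\eps_H^{-3}\})$ iterations, and $\Ocal(\eps_g^{-1.854})$ iterations when $\eps_H\geq\sqrt{\eps_g}$. It uses neither a Lipschitz constant nor the tolerances. It is also shown that no radius strategy can lower the exponent~$2$ if the steps attain only a fixed fraction of the Cauchy decrease.
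\end{abstract}

\section{Introduction}

We consider trust region methods for the possibly nonconvex problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x),
\end{equation}
where $f:\R^n\to\R$ has a Lipschitz continuous Hessian. We refer to~\cite{CGT00} for background and begin with our results.

\subsection{Contributions}

Curtis, Lubberts, and Robinson~\cite{CLR18} study an algorithm that allows any trial step that is at least as good as a Cauchy point. Their radius update yields an iterate with gradient norm at most $\eps_g$ and leftmost Hessian eigenvalue at least $-\eps_H$ within $\Ocal(\max\{\eps_g^{-2},\eps_H^{-3}\})$ iterations. In Section~\ref{sec.main}, we show that replacing the radius update, and nothing else, improves this bound to
\[
\Ocal\Big(\min\Big\{\max\{\eps_g^{-q},\eps_H^{-3}\},\ \max\{\eps_g^{-p},\eps_H^{-2p}\}\Big\}\Big),
\quad\text{where } q<1.892 \text{ and } p<1.854 .
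\]
As far as we know, this is the first bound for this class of steps with a gradient exponent below~$2$. The traditional update has the bound $\Ocal(\max\{\eps_g^{-2}\eps_H^{-1},\eps_H^{-3}\})$~\cite{CGT12}. The exponent~$2$ also appears in the general theory of radius updates in~\cite{RB26} and in the asymptotic $o(\eps_g^{-2})$ estimate of~\cite{GST24}. In Section~\ref{sec.limits}, we prove that it cannot be lowered by any analysis that uses only a fraction of the Cauchy decrease. We also show there that our key estimate is close to the best possible.

Smaller exponents are known when more is demanded of the step. Trust region methods that solve their subproblems exactly, or to a prescribed accuracy, attain the exponent $3/2$; see, e.g., \cite{CRS17,CRRW21,HH24,JMJT26}. For steps that are exact multiples of the gradient, He and Jiang~\cite{HJ26} obtain the exponent $7/4$ through the choice of stepsizes, as do Liu, Zeng, and Zhang~\cite{LZZ26} up to a logarithmic factor. That exponent is optimal for first-order methods~\cite{Zhou26}. The papers~\cite{HJ26,LZZ26} are the closest to ours in spirit. They use the fact that, on a quadratic, gradient steps multiply each eigencomponent of the gradient by a known polynomial. No such description is available here, since an admissible step can amplify a component that a gradient step would annihilate, and can move error from one eigenspace to another.

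Several of our ingredients come from earlier work. Our radii follow the recursive pattern of the silver stepsizes of Altschuler and Parrilo~\cite{AP23}, with a different growth ratio; recursive orderings of long steps go back to Lebedev and Finogenov (see~\cite{AGZ21}). We freeze the Hessian along a short path as in~\cite{HJ26,LL23}, and we cap the radius by a multiple of the square root of the gradient norm, the scaling used in~\cite{JHZGJY23}. Describing an uncertain step by a quadratic inequality is standard in robust control; see~\cite{LRP16}. What is new is a stability estimate for long radii that holds for all admissible steps (Lemmas~\ref{lem.step}, \ref{lem.scalar}, and~\ref{lem.linear}).

\subsection{Notation and Assumption on the Objective}

Let $\N:=\{0,1,2,\dots\}$, $g:=\nabla f$, and $H:=\nabla^2 f$. The values of $f$, $g$, and $H$ at the iterate $x_k$ are $f_k$, $g_k$, and $H_k$. The leftmost eigenvalue of $H_k$ is $\lambda_k$, and $(\lambda_k)_-:=\min\{0,\lambda_k\}$. We write $\|\cdot\|$ for the two-norm, and $\|y\|_J^2:=y^TJy$ when $J\succeq0$. Scalar functions are applied to symmetric matrices through their eigenvalues.

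Our standing assumption is that of~\cite{CLR18}.

\begin{assumption}\label{ass.f}
The function $f$ is twice continuously differentiable, $f\geq f_{\inf}$ for some $f_{\inf}\in\R$, and there is an $L>0$ with $\|H(x)-H(y)\|\leq L\|x-y\|$ for all $x$ and $y$.
\end{assumption}

\section{A Trust Region Algorithm with Scheduled Radii}

Section~\ref{sec.alg} states the algorithm and the two kinds of radii that we use, and Section~\ref{sec.key} analyzes them. They are combined into an update strategy in Section~\ref{sec.main}, which contains the main theorem. Section~\ref{sec.limits} gives two limits on further improvement.

\subsection{The Algorithm}\label{sec.alg}

Algorithm~\ref{alg} is the method of~\cite{CLR18} with the radius left unspecified. Its model is
\[
m_k(s):=f_k+g_k^Ts+\tfrac12 s^TH_ks .
\]
Each iteration belongs to one of two index sets, $\Kcal_g$ or $\Kcal_H$. The Cauchy point $s_k^c$ minimizes $m_k$ along a ray from the origin subject to $\|s\|\leq\delta_k$. If $k\in\Kcal_g$, the ray has direction $-g_k$. If $k\in\Kcal_H$, its direction is a unit eigenvector $u_k$ for $\lambda_k$ with $g_k^Tu_k\leq0$. We denote the set of successful iterations by $\Scal$.

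\begin{algorithm}[ht]
\caption{Trust region framework}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_0\in\R^n$, $(\gamma_c,\eta)\in(0,1)^2$, and $0<\underline\gamma\leq\gamma_0\leq\bar\gamma<\infty$.
\For{$k=0,1,2,\dots$}
\State Assign $k$ to $\Kcal_g$ or, only if $\lambda_k<0$, to $\Kcal_H$. Choose the radius $\delta_k$.
\State Obtain any $s_k$ with $\|s_k\|\leq\delta_k$ and $m_k(s_k)\leq m_k(s_k^c)$.\label{step.trial}
\State Set $\rho_k\gets(f_k-f(x_k+s_k))/(m_k(0)-m_k(s_k))$, or $\rho_k\gets1$ if $\delta_k=0$.
\If{$\rho_k\geq\eta$}
\State Set $x_{k+1}\gets x_k+s_k$ and pick $\gamma_{k+1}\in[\underline\gamma,\bar\gamma]$. \Comment{successful}
\Else
\State Set $x_{k+1}\gets x_k$ and $\gamma_{k+1}\gets\gamma_c\gamma_k$. \Comment{unsuccessful}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Our radii are built from a fixed sequence. Let
\[
\beta:=\tfrac83,\qquad \alpha:=\frac{\log2}{\log\beta}=0.70669\ldots,\qquad N_j:=2^{j+5}-1\quad(j\in\N),
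\]
and for $\ell\geq1$ let
\[
h_\ell:=\begin{cases}
1/16&\text{if $\ell$ is not a multiple of $32$,}\\
\beta^j&\text{if $\ell$ is an odd multiple of $2^{j+5}$ with $j\in\N$.}
\end{cases}
\]
The first $N_{j+1}$ terms consist of the first $N_j$ terms, then $\beta^j$, then the first $N_j$ terms again. By induction on $j$,
\begin{equation}\label{eq.h}
h_{N_j+1-\ell}=h_\ell\quad(1\leq\ell\leq N_j)
\qquad\text{and}\qquad
\sum_{\ell=1}^{N_j}h_\ell\leq2\beta^j .
\end{equation}

A \emph{sweep of level $j$} is a run of consecutive iterations in $\Kcal_g$ that ends with its $N_j$th successful iteration, and whose radii are chosen as follows. If the sweep starts at iteration $k_0$, set $\tau:=1/(3+3\|H_{k_0}\|)$. If iteration $k$ is preceded by $\ell-1$ successful iterations of the sweep, set
\begin{equation}\label{eq.radius}
\delta_k\gets\min\left\{\tau h_\ell\|g_k\|,\ \frac{\|g_k\|^3}{g_k^TH_kg_k},\ \gamma_k\|g_k\|^{1/2}\right\},
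\end{equation}
where the middle term is omitted if $g_k^TH_kg_k\leq0$. A \emph{curvature iteration} is one with $k\in\Kcal_H$ and $\delta_k\gets\gamma_k|(\lambda_k)_-|$, as in~\cite{CLR18}. Until Section~\ref{sec.limits}, every iteration either belongs to a sweep or is a curvature iteration.

\subsection{Key Results Needed for the Complexity Analysis}\label{sec.key}

We also keep the second assumption of~\cite{CLR18}.

\begin{assumption}\label{ass.H}
There is a $\kappa\geq0$ with $\|H_k\|\leq\kappa$ for all $k\in\N$.
\end{assumption}

From now on, a \emph{constant}, including one hidden by $\Ocal(\cdot)$, depends only on $L$, $\kappa$, $f_0-f_{\inf}$, and $(\gamma_c,\eta,\underline\gamma,\bar\gamma)$. It does not depend on $n$ or on how the trial steps are selected.

The first lemma adapts the basic estimates of~\cite{CLR18} to our radii.

\begin{lemma}\label{lem.basic}
For all $k$, we have $\gamma_k\geq\gmin:=\min\{\underline\gamma,\gamma_c,3\gamma_c(1-\eta)/L\}$. At most $\log_{\gamma_c}(\gmin/\bar\gamma)$ consecutive iterations are unsuccessful, and
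\begin{equation}\label{eq.dec}
f_k-f_{k+1}\geq
\begin{cases}
\tfrac12\eta\,\delta_k\|g_k\|&\text{if $k\in\Kcal_g\cap\Scal$,}\\
\tfrac12\eta\,\gmin^2|(\lambda_k)_-|^3&\text{if $k\in\Kcal_H\cap\Scal$.}
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
An iteration with $\delta_k=0$ is successful and satisfies~\eqref{eq.dec}, so let $\delta_k>0$. If $k\in\Kcal_g$, the middle term of~\eqref{eq.radius} ensures that $s_k^c=-\delta_kg_k/\|g_k\|$ and $m_k(0)-m_k(s_k)\geq\frac12\delta_k\|g_k\|$. If $k\in\Kcal_H$, then $s_k^c=\delta_ku_k$ and $m_k(0)-m_k(s_k)\geq\frac12\delta_k^2|\lambda_k|$.

Assumption~\ref{ass.f} gives $|f(x_k+s_k)-m_k(s_k)|\leq L\delta_k^3/6$. Hence $|\rho_k-1|$ is at most $L\gamma_k^2/3$ in the first case and $L\gamma_k/3$ in the second. Thus $k\in\Scal$ whenever $\gamma_k\leq\min\{1,3(1-\eta)/L\}$, and induction gives $\gamma_k\in[\gmin,\bar\gamma]$. The other claims follow from the update for $\gamma_k$ and from $\rho_k\geq\eta$ on $\Scal$.
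\end{proof}

Next, we describe what an arbitrary admissible step can do to the gradient. The description uses the functions
\[
D(a):=\frac1{1+a}\qquad\text{and}\qquad V(a):=\frac{a^2}{1+a}.
\]

\begin{lemma}\label{lem.step}
Let $k$ be the $\ell$th successful iteration of a sweep, let $t:=\tau h_\ell$, and suppose that $\delta_k$ equals one of the first two terms in~\eqref{eq.radius}. Let $A\succ0$ and $\omega>0$ satisfy $0\preceq A-H(x)\preceq3\omega I$ on the segment from $x_k$ to $x_{k+1}$. Then
\[
g_{k+1}=\big(D(tA)+V(tA)^{1/2}XV(tA)^{1/2}\big)g_k+(I+tA)^{1/2}e
\]
for some matrix $X$ and vector $e$ with $\|X\|\leq1$ and $\|e\|\leq9\omega\delta_k$.
\end{lemma}
\begin{proof}
The claim is trivial if $g_k=0$, so let $g_k\neq0$. Put $J:=I+tA$, $s^*:=-tJ^{-1}g_k$, and
\[
\psi(s):=g_k^Ts+\tfrac12s^TAs+\tfrac1{2t}\|s\|^2=\psi(s^*)+\tfrac1{2t}\|s-s^*\|_J^2 .
\]
Since $m_k(s_k)\leq m_k(s_k^c)$ and $\|s_k\|\leq\delta_k=\|s_k^c\|$,
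\[
\psi(s_k)-\psi(s_k^c)\leq\tfrac12(s_k+s_k^c)^T(A-H_k)(s_k-s_k^c)
\leq3\omega\delta_k\big(\|s_k-s^*\|_J+\|s_k^c-s^*\|_J\big).
\]
Factoring the difference of squares on the left gives $\|s_k-s^*\|_J\leq\|s_k^c-s^*\|_J+6t\omega\delta_k$.

We also have $\psi(s_k^c)\leq\psi(-tg_k)$. Indeed, either $s_k^c=-tg_k$, or $s_k^c=-\hat tg_k$ with $\hat t=\|g_k\|^2/(g_k^TH_kg_k)\in(0,t]$. In the latter case, $A\succeq H_k$ implies that $r\mapsto\psi(-rg_k)$ is increasing on $[\hat t,\infty)$. As $\|{-tg_k}-s^*\|_J=t\|V(tA)^{1/2}g_k\|$, the vector $u:=J^{1/2}(s_k-s^*)/t$ satisfies
\[
\|u\|\leq\|V(tA)^{1/2}g_k\|+6\omega\delta_k .
\]
We can therefore write $u=XV(tA)^{1/2}g_k+u'$ with $\|X\|\leq1$ and $\|u'\|\leq6\omega\delta_k$.

Finally, $g_{k+1}=g_k+As_k+u''$ with $\|u''\|\leq3\omega\delta_k$, and $g_k+As_k=D(tA)g_k+V(tA)^{1/2}u$. The result holds with $e:=J^{-1/2}(V(tA)^{1/2}u'+u'')$, because $V(a)\leq1+a$ and $J\succeq I$.
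\end{proof}

We control the unknown matrices $X$ with weighted norms. For nonnegative $d$, $v$, and $w$ with $vw<1$, define
\[
\Tcal[d,v](w):=v+\frac{d^2w}{1-vw}.
\]
When a symmetric matrix $A$ is fixed and $w$ is a nonnegative function on its spectrum, we write $\|y\|_w:=\|y\|_{w(A)}$ and apply $\Tcal$ pointwise.

\begin{lemma}\label{lem.T}
The map $\Tcal$ has the following properties.
\begin{enumerate}
\item[(i)] If $v\leq v'$, $d+v\leq d'+v'$, and $v'w<1$, then $\Tcal[d,v](w)\leq\Tcal[d',v'](w)$.
\item[(ii)] Let $d,v,w$ be nonnegative functions on the spectrum of $A$ with $vw<1$. If $y'=d(A)y+v(A)^{1/2}u$ and $\|u\|\leq\|y\|_v$, then $\|y'\|_w\leq\|y\|_{\Tcal[d,v](w)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), first raise $d$ to $d'+v'-v$, which does not decrease $\Tcal$. Then raise $v$ to $v'$ with $d+v$ fixed. The derivative of $\Tcal$ along this second path is $(1-dw/(1-vw))^2\geq0$.

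For (ii), work in an eigenbasis of $A$. In each coordinate, the Cauchy--Schwarz inequality gives $w(dy+\sqrt v\,u)^2\leq d^2wy^2/(1-vw)+u^2$. Sum over the coordinates and use $\|u\|^2\leq\|y\|_v^2$.
\end{proof}

We will show that a whole sweep obeys a bound of the same form as a single step, with $D$ and $V$ replaced by
\[
P(a):=\frac4{Q(a)}\quad\text{and}\quad\Phi(a):=\frac{a^2}{Q(a)},
\qquad\text{where}\quad Q(a):=4+6a+3a^2+3a^3 .
\]
The following scalar inequality carries that bound from one level to the next.

\begin{lemma}\label{lem.scalar}
There is an absolute constant $\nu\in(0,1)$ with the following property. If $a>0$, $w\geq0$, and $\Phi(\beta a)w<1$, then
\begin{align*}
w_2&:=\beta\,\Tcal[P(a),\Phi(a)](w/\beta),\\
w_1&:=\Tcal[D(a),(1+\nu)V(a)](w_2),\\
w_0&:=\beta^{-1}\Tcal[P(a),\Phi(a)](\beta w_1)
\end{align*}
are well defined, and $w_0\leq\Tcal[P(\beta a),\Phi(\beta a)](w)$.
\end{lemma}
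\begin{proof}
Functions written without an argument are evaluated at $a$. For $\nu\in[0,1/16]$, put
\[
W:=\beta\Phi,\qquad U:=(1+\nu)V,\qquad r_\pm:=U\pm D,\qquad b_\pm:=\frac{r_\pm}{1-Wr_\pm},
\]
\[
\hat U:=\tfrac12(b_++b_-),\qquad\hat D:=\tfrac12(b_+-b_-),\qquad v_*:=\Phi/\beta+P^2\hat U,\qquad d_*:=P^2\hat D .
\]
We first find a $\nu>0$ such that, for all $a>0$,
\begin{equation}\label{eq.gaps}
1-Wr_\pm>0,\qquad v_*\leq\Phi(\beta a),\qquad d_*+v_*\leq P(\beta a)+\Phi(\beta a).
\end{equation}
We then show that $w_0=\Tcal[d_*,v_*](w)$, so that Lemma~\ref{lem.T}(i) completes the proof.

\smallskip\noindent\underline{Step 1:} \emph{$\nu=0$.} Define
\begin{align*}
Q_+&:=12+30a+19a^2+18a^3+a^4,&\tilde Q&:=9+36a+48a^2+128a^3,\\
Q_-&:=12+18a+17a^2+a^3,&Y&:=20+10a+17a^2+a^3,
\end{align*}
and $Z:=128Q-3\tilde Q=485+660a+240a^2$. Then $P(\beta a)=9/\tilde Q$ and $\Phi(\beta a)=16a^2/\tilde Q$. Since $r_+=(1+a^2)/(1+a)$ and $r_-=a-1$,
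\begin{equation}\label{eq.ninth}
\frac{Q_-}{3Q}=1-Wr_-\ \geq\ 1-Wr_+=\frac{Q_+}{3(1+a)Q}\ \geq\ \frac19 ,
\end{equation}
where the last inequality follows by comparing coefficients with $(1+a)Q=4+10a+9a^2+6a^3+3a^4$. Using $(1+a^2)Q_-+(a-1)Q_+=2a^2Y$, we find
\[
v_*=\frac{3a^2}{8Q}+\frac{48a^2Y}{QQ_+Q_-}
\qquad\text{and}\qquad
d_*+v_*=\frac{3a^2}{8Q}+\frac{48(1+a^2)}{QQ_+}.
\]
Consequently,
\begin{equation}\label{eq.slack}
\Phi(\beta a)-v_*=\frac{a^2G_1}{8Q\tilde QQ_+Q_-}
\quad\text{and}\quad
P(\beta a)+\Phi(\beta a)-d_*-v_*=\frac{a^2G_2}{8Q\tilde QQ_+},
\end{equation}
where
\begin{align*}
G_1&:=ZQ_+Q_--384\,\tilde QY\\
&\phantom{:}=720+63360a+a^2\big[320508-102264a+461557a^2\big]\\
&\qquad+26279a^5+359563a^6+105905a^7+9060a^8+240a^9,\\
G_2&:=a^{-2}\big((72Q+a^2Z)Q_+-384(1+a^2)\tilde Q\big)\\
&\phantom{:}=\big[4956-18042a+20000a^2\big]+a^2\big[12111-12258a+21029a^2\big]+5196a^5+240a^6 .
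\end{align*}
Each quadratic in square brackets has a negative discriminant. Hence $G_1$ and $G_2$ are positive on $[0,\infty)$.

\smallskip\noindent\underline{Step 2:} \emph{small $\nu>0$.} By~\eqref{eq.ninth}, $WV\leq8/9$, so $1-Wr_\pm\geq1/18$ for all $\nu\in[0,1/16]$. The derivative of $b_\pm$ with respect to $\nu$ is therefore at most $324V$. Thus $v_*$ and $d_*+v_*$ exceed their values in Step~1 by at most $324\nu P^2V$. After division by $P^2V=16a^2/((1+a)Q^2)$, the two differences in~\eqref{eq.slack} become
\[
\frac{(1+a)QG_1}{128\,\tilde QQ_+Q_-}\qquad\text{and}\qquad\frac{(1+a)QG_2}{128\,\tilde QQ_+}.
\]
Both are continuous and positive on $[0,\infty)$ and tend to infinity with $a$, so they have a common lower bound $\mu>0$. Hence~\eqref{eq.gaps} holds with $\nu:=\min\{1/16,\mu/324\}$.

\smallskip\noindent\underline{Step 3:} \emph{composition.} Let $\Gamma:=(1-Wr_+)(1-Wr_-)=(1-WU)^2-W^2D^2>0$. Then $1-WU>0$ and
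\[
\Gamma\hat U=U(1-WU)+WD^2>0,\qquad\Gamma\hat D=D>0,\qquad\Gamma(\hat D^2-\hat U^2)=D^2-U^2 .
\]
We have $\Phi w/\beta\leq v_*w<1$ by~\eqref{eq.gaps}. So $w_2$ is well defined, and $w_2=W+z$ with $z:=P^2w/(1-\Phi w/\beta)$. Moreover,
\[
(1-Uw_2)(1-WU)-WD^2w_2=\Gamma(1-\hat Uz)=\Gamma\,\frac{1-v_*w}{1-\Phi w/\beta}>0 .
\]
This forces $Uw_2<1$, so $w_1$ is well defined. The left side then equals $(1-Uw_2)(1-Ww_1)$, so $Ww_1<1$ and $w_0$ is well defined. Finally,
\[
\frac{w_1}{1-Ww_1}=\frac{U(1-Uw_2)+D^2w_2}{\Gamma(1-\hat Uz)}
=\hat U+\frac{\hat D^2z}{1-\hat Uz}
=\hat U+\frac{\hat D^2P^2w}{1-v_*w}.
\]
Since $w_0=\Phi/\beta+P^2w_1/(1-Ww_1)$, we obtain $w_0=\Tcal[d_*,v_*](w)$.
\end{proof}

We can now prove our key estimate, which concerns the recursion of Lemma~\ref{lem.step} without its error term.

\begin{lemma}\label{lem.linear}
Let $0\prec A\preceq\frac13I$, $j\in\N$, and $N:=N_j$. Write $D_\ell:=D(h_\ell A)$ and $V_\ell:=V(h_\ell A)$, and suppose that
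\begin{equation}\label{eq.rec}
y_\ell=\big(D_\ell+V_\ell^{1/2}X_\ell V_\ell^{1/2}\big)y_{\ell-1}\quad\text{with}\quad\|X_\ell\|\leq1\qquad(1\leq\ell\leq N).
\end{equation}
Then, with $c_0:=3+4/\nu$,
\begin{equation}\label{eq.key}
\beta^{2j}\|y_N\|_A^2+\sum_{\ell=1}^Nh_\ell\|y_{\ell-1}\|_{I+h_\ell A}^2\leq c_0\|y_0\|_{A^{-1}}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda$ range over the spectrum of $A$. Put $S:=\sum_{\ell=1}^Nh_\ell\|y_{\ell-1}\|_{V_\ell}^2$ and $\Tcal_j:=\Tcal[P(\beta^j\lambda),\Phi(\beta^j\lambda)]$. We prove by induction on $j$ that every sequence~\eqref{eq.rec} satisfies
\begin{equation}\label{eq.ind}
\|y_N\|_w^2+\nu\beta^{-j}S\leq\|y_0\|_{\Tcal_j(w)}^2
\quad\text{whenever $w\geq0$ and $\Phi(\beta^j\lambda)w(\lambda)<1$.}
\end{equation}

Let $j=0$, so that $N=31$ and every $h_\ell$ equals $1/16$. Put $d(\lambda):=D(\lambda/16)^{31}$ and $v(\lambda):=V(\lambda/16)\leq48^{-2}$. Since $V_1^{1/2}y_\ell=(D_1+V_1X_\ell)V_1^{1/2}y_{\ell-1}$, we have
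\[
\|y_\ell\|_v\leq(1+48^{-2})^{30}\|y_0\|_v\leq\tfrac{32}{31}\|y_0\|_v\qquad(0\leq\ell\leq30).
\]
It follows that $S\leq3\|y_0\|_v^2$, and that $y_{31}=d(A)y_0+v(A)^{1/2}u$ with $\|u\|\leq32\|y_0\|_v$. For $\lambda\leq1/3$, we have $Q(\lambda)\leq7$ and $Q(\lambda)/4\leq1+31\lambda/16$, so $35v\leq\lambda^2/7\leq\Phi(\lambda)$ and $d\leq P(\lambda)$. By Lemma~\ref{lem.T}(ii), applied with $32v$ in place of $v$, the left side of~\eqref{eq.ind} is at most the squared norm of $y_0$ with weight
\[
\Tcal[d,32v](w)+3v\leq\Tcal[d,35v](w)\leq\Tcal_0(w).
\]

Now assume~\eqref{eq.ind} at level $j$, and consider a sequence and a weight $w$ at level $j+1$. With $N=N_j$, the sequence has $2N+1$ steps. Its first $N$ steps and its last $N$ steps are sequences of level $j$; let $S'$ and $S''$ be their contributions to $S$. Define $w_2,w_1,w_0$ by Lemma~\ref{lem.scalar} with $a=\beta^j\lambda$. Then
\begin{align*}
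\|y_{2N+1}\|_w^2+\nu\beta^{1-j}S''&\leq\|y_{N+1}\|_{w_2}^2,\\
\|y_{N+1}\|_{w_2}^2+\nu\|y_N\|_{V_{N+1}}^2&\leq\|y_N\|_{w_1}^2,\\
\|y_N\|_{w_1}^2+\nu\beta^{-1-j}S'&\leq\|y_0\|_{w_0}^2 .
\end{align*}
The first and third lines are~\eqref{eq.ind} for the weights $w/\beta$ and $\beta w_1$. The second follows from Lemma~\ref{lem.T}(ii), since $h_{N+1}=\beta^j$ and $\Tcal[D,V](w_2)+\nu V\leq w_1$. Adding the three lines and using $w_0\leq\Tcal_{j+1}(w)$ proves~\eqref{eq.ind} at level $j+1$.

To deduce~\eqref{eq.key}, note that $Q(a)\geq\max\{3a^3,6a\}$. Hence $a\Phi(a)\leq1/3$ and
\[
\Tcal[P(a),\Phi(a)](a)\leq\frac1{3a}+\frac32\cdot\frac{16a}{36a^2}=\frac1a .
\]
Taking $w(\lambda)=\beta^j\lambda$ in~\eqref{eq.ind} therefore gives
\begin{equation}\label{eq.half}
\beta^{2j}\|y_N\|_A^2+\nu S\leq\|y_0\|_{A^{-1}}^2 .
\end{equation}
Next, $\Tcal[D(a),V(a)](1/a)=1/a-D(a)+V(a)$, so Lemma~\ref{lem.T}(ii) yields
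\[
\|y_\ell\|_{A^{-1}}^2\leq\|y_{\ell-1}\|_{A^{-1}}^2-h_\ell\|y_{\ell-1}\|_{D_\ell}^2+h_\ell\|y_{\ell-1}\|_{V_\ell}^2 .
\]
Summation gives $\sum_\ell h_\ell\|y_{\ell-1}\|_{D_\ell}^2\leq\|y_0\|_{A^{-1}}^2+S$. Together with~\eqref{eq.half} and $1+a\leq2(D(a)+V(a))$, this proves~\eqref{eq.key}.
\end{proof}

The last result of this subsection shows that a sweep with little decrease in $f$ must visit a point with a small gradient. Its proof applies Lemma~\ref{lem.linear} backward in time.

\begin{lemma}\label{lem.sweep}
There is a constant $c_1$ with the following property. Consider a sweep of level $j$ that starts at iteration $k_0$ and decreases $f$ by $\Delta$ in total. Define
\[
T:=\tau\beta^j,\qquad B:=2\sqrt{T\Delta/\eta},\qquad\omega:=\max\big\{|(\lambda_{k_0})_-|,\ LB,\ \sqrt{12c_0}/T\big\}.
\]
If $\omega\leq1/2$, then some iterate $x_k$ of the sweep, possibly its end point, satisfies
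\[
\|g_k\|^2\leq c_1\omega\Delta\qquad\text{and}\qquad|(\lambda_k)_-|\leq|(\lambda_{k_0})_-|+LB .
\]
\end{lemma}
\begin{proof}
Let $k_1<\dots<k_N$ be the successful iterations of the sweep, where $N=N_j$. Put $z_0:=x_{k_0}$, $z_\ell:=x_{k_\ell+1}$, and $t_\ell:=\tau h_\ell$. By~\eqref{eq.radius} and~\eqref{eq.dec},
\begin{equation}\label{eq.sum}
\sum_{\ell=1}^N\delta_{k_\ell}^2/t_\ell\leq\sum_{\ell=1}^N\delta_{k_\ell}\|g_{k_\ell}\|\leq2\Delta/\eta .
\end{equation}
With~\eqref{eq.h} and the Cauchy--Schwarz inequality, this gives $\sum_\ell\delta_{k_\ell}\leq B$. Thus every $z_\ell$ lies in the ball of radius $B$ about $z_0$, and the eigenvalue bound holds at all of these points by Assumption~\ref{ass.f}. For the gradient, we distinguish two cases.

\smallskip\noindent\underline{Case 1:} \emph{$\delta_k=\gamma_k\|g_k\|^{1/2}$ for some $k\in\{k_1,\dots,k_N\}$.} By~\eqref{eq.dec}, $\|g_k\|^2\leq(2\Delta/(\eta\gmin))^{4/3}$. Also $\omega^3\geq(LB)^2/T=4L^2\Delta/\eta$. Hence $\|g_k\|^2$ is at most a constant times $\omega\Delta$.

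\smallskip\noindent\underline{Case 2:} \emph{there is no such $k$.} Let $A:=H(z_0)+2\omega I$. Then $A\succeq\omega I$, $\tau A\preceq\frac13I$, and $0\preceq A-H(x)\preceq3\omega I$ throughout the ball. By Lemma~\ref{lem.step},
\[
g(z_\ell)=M_\ell\,g(z_{\ell-1})+(I+t_\ell A)^{1/2}e_\ell,\qquad\|e_\ell\|\leq9\omega\delta_{k_\ell},
\]
where $M_\ell$ has the form of the matrix in~\eqref{eq.rec}, with $\tau A$ in place of $A$. Define $y_0:=g(z_N)$ and $y_\ell:=M_{N+1-\ell}^Ty_{\ell-1}$. By the symmetry in~\eqref{eq.h}, this sequence satisfies~\eqref{eq.rec} for $\tau A$. Lemma~\ref{lem.linear} gives
\[
T^2\|y_N\|_A^2+\sum_{\ell=1}^Nt_\ell\|y_{\ell-1}\|_{I+t_\ell A}^2\leq c_0\|y_0\|_{A^{-1}}^2\leq\frac{c_0}\omega\|y_0\|^2 .
\]
On the other hand, telescoping $y_\ell^Tg(z_{N-\ell})$ shows that
\[
\|y_0\|^2=y_N^Tg(z_0)+\sum_{\ell=1}^Ny_{\ell-1}^T(I+t_\ell A)^{1/2}e_{N+1-\ell}.
\]
The last two displays, the Cauchy--Schwarz inequality, and~\eqref{eq.sum} imply
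\begin{equation}\label{eq.dual}
\omega\|y_0\|^2\leq c_0\Big(T^{-2}\|g(z_0)\|_{A^{-1}}^2+162\,\omega^2\Delta/\eta\Big).
\end{equation}

It remains to bound $g(z_0)$. Let $\bar s:=z_N-z_0$. Taylor's theorem at $z_N$ gives $\Delta\geq-y_0^T\bar s+\frac12\|\bar s\|_A^2-\frac32\omega B^2$, whence
\[
\|\bar s\|_A^2\leq2\Delta+\|y_0\|^2/\omega+4\omega B^2 .
\]
Since $\|g(z_0)-y_0+A\bar s\|\leq3\omega B$, it follows that
\[
\|g(z_0)\|_{A^{-1}}^2\leq3\big(\|y_0\|^2/\omega+\|\bar s\|_A^2+9\omega B^2\big)\leq6\|y_0\|^2/\omega+6\Delta+39\omega B^2 .
\]
Insert this into~\eqref{eq.dual}, and use $6c_0T^{-2}\leq\omega^2/2$, $T^{-1}\leq\omega$, and $B^2=4T\Delta/\eta$. The result is
\[
\tfrac12\omega\|y_0\|^2\leq(6+156+162)\,c_0\,\omega^2\Delta/\eta ,
\]
that is, $\|g(z_N)\|^2\leq648c_0\omega\Delta/\eta$.
\end{proof}

\subsection{A Strategy with an Improved Second-Order Complexity Bound}\label{sec.main}

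Our goal in this subsection is to bound the index of the first approximately stationary iterate,
\[
K(\eps_g,\eps_H):=\inf\{k\in\N:\ \|g_k\|\leq\eps_g\ \text{and}\ \lambda_k\geq-\eps_H\}.
\]
In Lemma~\ref{lem.sweep}, a longer sweep gives a smaller gradient but lets the Hessian drift further. We therefore alternate between two rates of growth for the level.

\begin{update}\label{up}
The iterations are grouped into stages $i=0,1,2,\dots$. Let
\[
\sigma_i:=\begin{cases}1/(3+\alpha)&\text{if $i$ is even,}\\1/(3+3\alpha)&\text{if $i$ is odd,}\end{cases}
\qquad\text{and}\qquad j_i:=\lfloor\alpha\sigma_i\,i\rfloor .
\]
Stage $i$ consists of $2^{i-j_i}$ rounds. Each round performs curvature iterations as long as $|(\lambda_k)_-|^3>2^{-i}$, and then performs one sweep of level $j_i$.
\end{update}

Update~\ref{up} is in force for the rest of this subsection. We first count the iterations in the stages.

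\begin{lemma}\label{lem.count}
There is a constant $c_2$ such that stages $0,\dots,i$ contain at most $c_22^i$ iterations in total.
\end{lemma}
\begin{proof}
The sweeps in these stages contain at most $\sum_{i'\leq i}2^{i'+5}\leq64\cdot2^i$ successful iterations. By~\eqref{eq.dec}, each successful curvature iteration in these stages decreases $f$ by at least $\frac12\eta\gmin^22^{-i}$. Since $\{f_k\}$ is nonincreasing, there are at most $2^{i+1}(f_0-f_{\inf})/(\eta\gmin^2)$ of them. Lemma~\ref{lem.basic} bounds each run of unsuccessful iterations by a constant.
\end{proof}

Combining this count with Lemma~\ref{lem.sweep} gives our main result.

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{ass.f} and~\ref{ass.H} hold, let Algorithm~\ref{alg} use Update~\ref{up}, and define
\[
p:=\frac{3+\alpha}2=1.8533\ldots\qquad\text{and}\qquad q:=\frac{3+3\alpha}{2+\alpha}=1.8916\ldots .
\]
There is a constant $C$ such that, for every choice of trial steps in Step~\ref{step.trial} and all $(\eps_g,\eps_H)\in(0,1]^2$,
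\[
K(\eps_g,\eps_H)\leq C\min\Big\{\max\{\eps_g^{-q},\eps_H^{-3}\},\ \max\{\eps_g^{-p},\eps_H^{-2p}\}\Big\}.
\]
In particular, $K(\eps_g,\sqrt{\eps_g})=\Ocal(\eps_g^{-p})$.
\end{theorem}
\begin{proof}
Fix a stage $i$ and write $M:=2^i$, $\sigma:=\sigma_i$, and $j:=j_i$. Among the $2^{i-j}$ sweeps of the stage, take one with the least decrease in $f$. In the notation of Lemma~\ref{lem.sweep}, it satisfies
\[
\Delta\leq(f_0-f_{\inf})M^{\alpha\sigma-1},\qquad|(\lambda_{k_0})_-|\leq M^{-1/3},\qquad\frac{M^\sigma}{8+8\kappa}\leq T\leq\frac{M^\sigma}3 ,
\]
where the bounds on $T$ use $\beta^\alpha=2$ and Assumption~\ref{ass.H}. Hence $B=\Ocal(M^{((1+\alpha)\sigma-1)/2})$. Because $(3+\alpha)\sigma\leq1$, each of the three terms defining $\omega$ is $\Ocal(M^{-\sigma})$. There is thus a constant $i_0$ such that $\omega\leq1/2$ for $i\geq i_0$. For such $i$, Lemmas~\ref{lem.sweep} and~\ref{lem.count} provide an index $k\leq c_2M$ with
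\[
\|g_k\|^2=\Ocal\big(M^{-1-(1-\alpha)\sigma}\big)
\qquad\text{and}\qquad
|(\lambda_k)_-|=\Ocal\big(M^{-1/3}+M^{((1+\alpha)\sigma-1)/2}\big).
\]

If $i$ is odd, these bounds read $\|g_k\|=\Ocal(M^{-1/q})$ and $|(\lambda_k)_-|=\Ocal(M^{-1/3})$. So $K(\eps_g,\eps_H)\leq c_22^i$ for the first odd $i\geq i_0$ at which $2^i$ exceeds a suitable constant times $\max\{\eps_g^{-q},\eps_H^{-3}\}$. This proves the first bound.

If $i$ is even, they read $\|g_k\|=\Ocal(M^{-1/p})$ and $|(\lambda_k)_-|=\Ocal(M^{-1/(2p)})$. The same argument proves the second bound.
\end{proof}

We close this subsection by comparing Update~\ref{up} with the update in~\cite{CLR18}. Neither uses $L$, $\kappa$, $f_{\inf}$, or the tolerances. Ours needs $\|H_k\|$ once per sweep and $\lambda_k$ only between sweeps. Within a sweep it needs $g_k^TH_kg_k$, which already appears in the Cauchy point. The steps of a sweep may come from truncated conjugate gradients stopped after any positive number of iterations, from minimization over any subspace containing $g_k$, or from an exact solver.

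There are also two costs. First, the bound in~\cite{CLR18} counts all iterations that violate the tolerances, including those after the first approximately stationary iterate, whereas Theorem~\ref{thm.main} counts only those before it. Second, the middle term of~\eqref{eq.radius} usually excludes the Newton step, so we make no claim about fast local convergence.

\subsection{Limits on Further Improvement}\label{sec.limits}

Many analyses replace the model condition in Step~\ref{step.trial} by
\begin{equation}\label{eq.fraction}
m_k(0)-m_k(s_k)\geq\theta\big(m_k(0)-m_k(s_k^c)\big)
\end{equation}
for a fixed $\theta\in(0,1]$, and $\theta$ affects only their constants. Theorem~\ref{thm.main} is the case $\theta=1$. The next result shows that its conclusion fails for every $\theta<1$, whatever the radii.

\begin{theorem}\label{thm.fraction}
Let $\theta\in(0,1)$ and $\eps\in(0,1]$. There are a convex $f:\R^2\to\R$ and a point $x_0$, with $L=\kappa=1$ and $f_0-f_{\inf}\leq4$, for which the following holds. For every radius strategy, there are steps satisfying $\|s_k\|\leq\delta_k$ and~\eqref{eq.fraction} such that $\|g_k\|>\eps$ for all $k\leq(1-\theta^2)/(3\eps^2)$.
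\end{theorem}
\begin{proof}
Let $f(\xi,\zeta):=\frac12\xi^2+\varphi(\zeta)$, where $\varphi(0)=0$, $\varphi'(0)=-\eps$, and
\[
\varphi''(\zeta)=\eps\max\{0,1-|\zeta-1-1/\eps|\}.
\]
Then $\varphi'=-\eps$ on $(-\infty,1/\eps]$, $\varphi'=0$ on $[2+1/\eps,\infty)$, and $\varphi\geq-3$. Let $c:=\sqrt{1-\theta^2}$ and $x_0:=(c\eps,0)$. The stated bounds on the problem data hold, and $\Kcal_H$ is empty by convexity.

Suppose that $x_k=(c\eps,\zeta)$ with $\zeta\leq1/\eps$. Then $g_k=\eps(c,-1)$, so $\|g_k\|>\eps\geq\theta\|g_k\|$. Take $s_k:=(0,\|s_k^c\|)$. This step is feasible, and
\[
m_k(0)-m_k(s_k)=\eps\|s_k^c\|\geq\theta\|g_k\|\|s_k^c\|\geq\theta\big(m_k(0)-m_k(s_k^c)\big).
\]
It leaves the first coordinate unchanged, and its length is at most $\|g_k\|^3/(g_k^TH_kg_k)\leq3\eps/c^2$. The iterates therefore keep the assumed form for all $k\leq c^2/(3\eps^2)$.
\end{proof}

The same function shows that the radius of~\cite{CLR18} has to be changed even when $\theta=1$. From $x_0=(0,0)$, the only admissible step is $(0,\delta_k)$ as long as $\zeta\leq1/\eps$. With $\delta_k=\gamma_k\|g_k\|$, this gives $\|g_k\|=\eps$ for all $k\leq1/(\bar\gamma\eps^2)$.

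Our second limit concerns the sequence $\{h_\ell\}$. Lemma~\ref{lem.linear} gives $T^2\|y_N\|_A^2\leq c_0\|y_0\|_{A^{-1}}^2$ with $T=\beta^j$, which is of order $N^{1/\alpha}=N^{1.415\ldots}$. No other sequence can raise this exponent above $3/2$.

\begin{theorem}\label{thm.barrier}
Let $h_1,\dots,h_N$, $T$, and $c$ be arbitrary positive numbers. If $T^2\|y_N\|_A^2\leq c\|y_0\|_{A^{-1}}^2$ for all $0\prec A\preceq\frac13I$ and all sequences~\eqref{eq.rec}, then $T\leq3\sqrt c\,(2N+1)^{3/2}$.
\end{theorem}
\begin{proof}
Let $r(a):=(1+a^2)/(1+a)$, $F(a):=\sum_\ell\log r(h_\ell a)$, and $b:=\sqrt c/T$. Taking $A=aI$ and $X_\ell=I$ gives $F(a)\leq\log(b/a)$ on $(0,1/3]$. Since $r(sa)\leq s^2r(a)$ for $s\geq1$, we obtain
\begin{equation}\label{eq.F}
F(a)\leq\log(b/a)+(2N+1)\max\{0,\log(3a)\}\qquad\text{for all $a>0$.}
\end{equation}
The classical formula $\int_0^\infty\log(1+a^m)a^{-s-1}\,da=\pi/(s\sin(\pi s/m))$, valid for $0<s<m$, shows that $\int_0^\infty a^{-5/3}\log r(a)\,da=0$. As $\log r$ is negative on $(0,1)$ and positive on $(1,\infty)$, the integral over any interval $[a_0,\infty)$ with $a_0>0$ is nonnegative. Rescaling each term of $F$ and then using~\eqref{eq.F}, we find
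\[
0\leq\int_b^\infty a^{-5/3}F(a)\,da\leq-\tfrac94b^{-2/3}+\tfrac94\,3^{2/3}(2N+1),
\]
which rearranges to the claim.
\end{proof}

Thus a different sequence could at best replace $\alpha$ by $2/3$ in our argument, which would give $p=11/6=1.833\ldots$. This is a limit on the estimate~\eqref{eq.key}, and we do not claim it as a lower bound for Algorithm~\ref{alg}.

\section{Conclusion}

We have shown that the gradient exponent $2$ in the complexity bound of~\cite{CLR18} can be lowered through the radius alone. Update~\ref{up} gives the exponent $1.892$ with no loss in $\eps_H$, and the exponent $1.854$ when $\eps_H\geq\sqrt{\eps_g}$, for all steps that are as good as the Cauchy point (Theorem~\ref{thm.main}). The gain comes from using the full Cauchy condition, which confines the step to an ellipsoid about a proximal point. It disappears when only a fraction of the Cauchy decrease is required (Theorem~\ref{thm.fraction}).

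We do not know the best exponent attainable by a radius strategy for Algorithm~\ref{alg}. By Theorem~\ref{thm.barrier}, an exponent below $11/6$ would require a different kind of estimate. It is also open whether one strategy can achieve $\Ocal(\max\{\eps_g^{-p},\eps_H^{-3}\})$.

\end{document}
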